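# The range of the variance correction factor in semiparametric additive monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a correctly specified Gaussian regression model with an intercept, $p$ linear terms and $q$ monotone terms, the residual sum of squares is related to the degrees of freedom through an unknown factor $c\in[1,2]$. The value $c=1.5$ is the one recommended for estimating the variance. We determine how far this interval can be shortened. Over all sample sizes, weights, designs and regression functions, the supremum of $c$ is less than 2 for each $p$ and $q$, and it equals
$$2-\frac{1+o(1)}{\log((p+1)q)}\qquad\text{as }(p+1)q\to\infty .$$
In particular, for fixed $p$ and $q$, the expected degrees of freedom and the standardized risk are comparable, with constants that depend neither on the sample size nor on the dependence among the predictors. A further example, with tied predictor values, shows that $c$ can exceed $1.5$ with only two monotone terms.

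**Keywords:** additive models, isotonic regression, degrees of freedom, order cones, variance estimation.

## 1. Introduction

Additive monotone models can be fitted without choosing a smoothing parameter. Their dimension is determined by the data, and it enters both the estimation of the error variance and the selection of a model. Both uses raise the question of how closely this dimension is tied to the error of the fit.

The model is
$$y_i=\alpha+\sum_{j=1}^p\beta_jx_{ji}+\sum_{j=1}^qh_j(z_{ji})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $p\ge0$, $q\ge1$, the predictors are fixed and each $h_j$ is nondecreasing. The errors are $N(0,\sigma^2W^{-1})$, where $W=\mathrm{diag}(w_1,\dots,w_n)$ contains known positive weights. We use the inner product $\langle u,v\rangle=\sum w_iu_iv_i$ throughout.

Let $L$ be the span of $1_n,x_1,\dots,x_p$, of dimension $r=p+1$. Let $S_j$ be the order cone of vectors that are nondecreasing functions of $z_j$; ties are allowed. The mean $\theta$ of $y$ belongs to
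$$K=L+S_1+\dots+S_q,$$
and we assume $K\ne L$. The least squares estimator $\hat\theta$ is the projection of $y$ onto $K$. Its divergence $D_K(y)$ is called the degrees of freedom. Put
$$d=ED_K(y)-r,\qquad R=\sigma^{-2}E\|\hat\theta-\theta\|^2-r .$$

Rueda (2013) showed how to compute $D_K(y)$. Extending an inequality of Meyer and Woodroofe (2000), she also proved in her Lemma 3.1 that
$$\sigma^{-2}E\|y-\hat\theta\|^2=n-r-c\,d\qquad\text{for some }c\in[1,2]. \tag{2}$$
The factor is $c=2-R/d$. Thus the two ends of the interval express $R\le d$ and $R\ge0$, which hold for every convex cone. Meyer and Woodroofe proposed $c=1.5$ for univariate monotone regression, and Rueda's simulations support the same choice in model (1). This leaves open which values of $c$ a sum of order cones can actually produce.

Related work falls into three groups. For a single monotone term the risk is well understood: Chatterjee (2014) gave its order for evenly increasing signals, and Shang (2026) gave its order at every signal. For additive models, Mammen and Yu (2007) and Cheng (2009) obtained limit theory under regularity conditions on a random design, and Ren (2026) did so on lattices. For other shape restrictions, Chen, Lin and Sen (2020) computed degrees of freedom, and Bellec (2016) used the dimension of the fitted face to bound the loss from above.

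An inequality in the opposite direction, of the form $d\lesssim R\log(nq)$, follows from the subset counting that is familiar in sparse regression. We know of no earlier bound for arbitrary additive designs that is free of $n$. The difficulty is that the components may cancel one another and need not be identifiable, so they cannot be analyzed separately.

Let $\kappa(p,q)$ be the supremum of $d/R$ over all instances of (1). We prove that $\kappa(p,q)$ is finite and that
$$\kappa(p,q)\sim\log((p+1)q)\quad\text{as }(p+1)q\to\infty,\qquad\qquad \kappa(0,2)>2 .$$

Section 2 contains the upper bound, and Section 3 its consequences for variance estimation and nested models. Section 4 gives the two examples that provide the lower bounds. Section 5 lists open questions, and the longer proofs are in the appendix. The letter $A$ denotes an absolute constant, which may change from line to line.

## 2. Degrees of freedom and risk

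By scaling we take $\sigma=1$. Let $C$ be a polyhedral cone in a Euclidean space, with polar cone $C^\circ$ and projection $\Pi_C$. For $\theta\in C$ and a standard normal vector $g$, write the error and the residual as
$$\Delta=\Pi_C(\theta+g)-\theta,\qquad v=g-\Delta\in C^\circ ,$$
and define
$$R=E\|\Delta\|^2,\quad d=E\langle g,\Delta\rangle,\quad G=-E\langle v,\theta\rangle,\quad M=2d-R .$$
The arguments $(C,\theta)$ are displayed when needed.

Near almost every point, $\Pi_C$ coincides with the orthogonal projector onto the span of the face that contains the fit in its relative interior. By the identity of Stein (1981), $d$ is the expected dimension of that face (Meyer and Woodroofe (2000)).

For model (1) we take $C=K\cap L^\perp$, as a cone in $L^\perp$, and replace $\theta$ by its component in $L^\perp$. Since $K$ is the orthogonal sum of $L$ and $C$, the quantities $R$ and $d$ are then those of the introduction. The values of $R$, $d$ and $M$ for $K$ itself are larger by $r$. Also $E\|v\|^2=n-r-M$, so that
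$$c=\frac Md=2-\frac Rd,\qquad \frac dR=\frac12\Big(\frac MR+1\Big). \tag{3}$$

Our approach is to recover the risk from the way $M$ changes along the ray through $\theta$. The variational description of $M$ is close in spirit to Chatterjee (2014). Three lemmas are needed, and they are proved in the appendix.

**Lemma 2.1.** *Let $C$ be a polyhedral cone and let $\theta\in C$.*

*(i) $G=d-R\ge0$. Hence $M=R+2G$ and $R\le d\le M\le2d$. If $C\neq\{0\}$, then $R\ge1/2$.*

*(ii) We have*
$$M=E\max_{x\in C}\{2\langle g,x-\theta\rangle-\|x-\theta\|^2\}=E\min_{u\in C^\circ}\{\|g-u\|^2-2\langle u,\theta\rangle\}.$$

*(iii) The function $M(t)=M(C,t\theta)$, $t\ge0$, is concave and nondecreasing. With $R(t)=R(C,t\theta)$,*
$$R(t)=M(t)-tM'(t),\qquad M''(t)=-2E\|(I-P_t)\theta\|^2,$$
*where $P_t$ is the projector onto the span of the face selected by $t\theta+g$.*

The second lemma treats cones with a limited number of generators. Counting faces at the single signal $\theta$ would lose a factor of two, so the count is integrated along the ray.

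**Lemma 2.2.** *Let $C\ne\{0\}$ be generated by $m$ vectors and let $\theta\in C$. If $\ell\ge2$ and $m\le e^\ell M$, then*
$$R\ge\frac M{2\ell}\Big(1-\frac{A\log^2\ell}{\ell}\Big).$$

The additive cone may have about $nq$ generators. The third lemma shows that a deterministic subcone, whose number of generators is controlled by $d$ instead of $n$, has almost the same value of $M$.

**Lemma 2.3.** *In model (1), let $C=K\cap L^\perp$, $\theta\in C$ and $d=d(C,\theta)$. Let $k\ge1$ be an integer such that $\eta=2^{-k}(k+\log(rq))\le1$. Then there is a cone $C_1$, with $\theta\in C_1\subset C$ and at most $A4^krqd$ generators, such that*
$$M(C_1,\theta)\ge M(C,\theta)-A\sqrt\eta\,d .$$

**Theorem 2.4.** *For every sample size, all positive weights, every design with $K\ne L$ and every $\theta\in K$ in the Gaussian model (1),*
$$R\le d\le\big\{\log(rq)+A(\log\log(16rq))^2\big\}\,R .$$

*Proof.* The first inequality is in Lemma 2.1(i). For the second, let $x=\max\{\log(rq),x_0\}$, where $x_0$ is a sufficiently large absolute constant. Apply Lemma 2.3 with $k=\lceil8\log_2x\rceil$. The resulting cone $C_1$ has at most $Ax^{16}rqd$ generators. Write $M_1(t)$ and $R_1(t)$ for its functions in Lemma 2.1(iii). Then
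$$M_1(1)\ge M(1)-x^{-3}d .$$

Put $s=1-1/x$. The tangent to $M$ at $1$ and the tangent to $M_1$ at $s$ give
$$M(s)\le sM(1)+(1-s)R,\qquad M_1(s)\ge sM_1(1)+(1-s)R_1(s).$$
Since $M_1(s)\le M(s)$ by Lemma 2.1(ii), it follows that
$$R\ge R_1(s)-x^{-2}d .$$

Moreover, $M_1(s)\ge s(1-x^{-3})M(1)\ge d/2$. Lemma 2.2 therefore applies to $(C_1,s\theta)$ with $\ell=x+17\log x$, and yields
$$R\ge\frac{2d-R}{2x}\Big(1-\frac{A\log^2x}{x}\Big)-\frac d{x^2}.$$
Rearranging gives $d/R\le x+A\log^2x$. When $x=x_0$ this is an absolute constant, so the stated bound holds in all cases. ∎

## 3. Variance estimation and model selection

### 3.1. The correction factor

Apart from a safeguard on the denominator, the estimators studied by Rueda (2013) have the form
$$\hat\sigma^2_{c_0}=\frac{\|y-\hat\theta\|^2}{n-r-c_0(D_K(y)-r)},$$
with $c_0=1$ or $c_0=1.5$. By (2), the expected numerator falls short of $\sigma^2$ times the expected denominator by exactly $\sigma^2(c-c_0)d$. The range of $c$ thus determines which constants $c_0$ avoid such a shortfall in every model.

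**Corollary 3.1.** *For given $p$ and $q$, the values taken by $c$ over all instances of (1) form an interval. Its minimum is $1$ and its supremum is $c^*(p,q)=2-1/\kappa(p,q)<2$. Moreover,*
$$\big(2-c^*(p,q)\big)\log((p+1)q)\to1\quad\text{as }(p+1)q\to\infty,$$
*and $c^*(0,2)>3/2$.*

*Proof.* Along each ray $t\theta$, the factor $c$ is continuous and equals $1$ at $t=0$, by Lemma 2.1(iii). The remaining statements follow from (3), Theorem 2.4, and Theorems 4.1 and 4.2 below. ∎

To first order, linear and monotone terms affect the worst case in the same way. This is so even though the $r$ linear dimensions have already been subtracted in (2).

### 3.2. Nested models

Restricting least squares to a smaller correct model can increase the risk (Al-Ghattas (2026)). Within an additive monotone model, the increase is bounded by a factor that depends only on $p$ and $q$.

**Corollary 3.2.** *In model (1), let $K_1\subset K$ be a closed convex set containing $\theta$, and let $\hat\theta_1$ be the projection of $y$ onto $K_1$. Then*
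$$E\|\hat\theta_1-\theta\|^2\le(2\kappa(p,q)-1)\,E\|\hat\theta-\theta\|^2 .$$

*Proof.* Take $\sigma=1$ and $\Delta_1=\hat\theta_1-\theta$. The projection inequality gives $\|\Delta_1\|^2\le2\langle\varepsilon,\Delta_1\rangle-\|\Delta_1\|^2$. By Lemma 2.1(ii) applied to $K$, the right side has expectation at most $r+2d-R\le(2\kappa-1)(r+R)$. ∎

## 4. Two examples

### 4.1. A design that attains the logarithm

Let $b=\max(p,1)$ and $m=bq$, and let $N$ be the smallest power of two larger than $q$. Take groups $B_0,B_1,\dots,B_{b+1}$ of $N$ observations each, with unit weights. Then $n\le6m$. The linear predictors are the indicators of $B_1,\dots,B_p$.

Choose $q$ mutually orthogonal vectors in $\{-1,1\}^N$, each with zero sum, from the rows of a Hadamard matrix. For $1\le j\le q$ and $1\le k\le b$, let $f_{jk}$ be the $j$th of them, divided by $\sqrt N$ and supported on $B_k$. These $m$ vectors are orthonormal and lie in $L^\perp$.

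Each predictor $z_j$ takes $n$ distinct values, ordered as follows.

- The groups appear in the order $B_0,B_1,\dots,B_{b+1}$.
- Inside $B_0$ and inside $B_{b+1}$, the order does not depend on $j$.
- Inside $B_k$, $1\le k\le b$, the observations with $f_{jk}<0$ come first.

A small perturbation, which changes no order, makes all the predictors linearly independent. Put
$$\theta=\frac1{\sqrt N}\Big(2\cdot1_{B_{b+1}}+\sum_{k=1}^b1_{B_k}\Big)\in K .$$
Up to an element of $L$, the vector $\theta+f_{jk}$ is $2/\sqrt N$ times the step function of $z_j$ that jumps in the middle of $B_k$. Hence
$$\theta+f_{jk}\in K\qquad\text{for all }j,k. \tag{4}$$
Thus $K$ contains a regular simplex with $m$ vertices next to $\theta$. The proof shows that, at suitable multiples of $\theta$, this simplex accounts for nearly all of $M$.

**Theorem 4.1.** *For every $p\ge0$ and $q\ge1$, the design above has unit weights, no ties in the $z_j$, and $n\le6rq$. With $\sigma=1$, there is a $t>0$ such that, at the mean $t\theta$,*
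$$d/R\ge\log(rq)-A\log^{3/4}(2rq).$$

**Remark.** The same designs have means at which $c\to2$ and $d\ge(n/6)^{2/3}$ as $m\to\infty$; see Section 6.4. For every fixed $c_0<2$, the shortfall described in Section 3.1 is then at least of order $\sigma^2n^{2/3}$, well above the usual sampling scale $\sigma^2\sqrt n$.

### 4.2. Two components and a linear regression function

Take equally weighted observations indexed by $(i,a,b)\in\{1,\dots,k\}\times\{1,\dots,N\}^2$, with $N=k^6$. Let $p=0$ and
$$z_1=\frac{i-1}k+\frac a{kN},\qquad z_2=\frac{i-1}k+\frac b{kN},\qquad\theta=\frac{z_1+z_2}2 .$$
The two predictors order the $k$ blocks in the same way, and form a complete two-way layout inside each block. The model therefore behaves like one monotone regression when the signal is weak, and like two when it is strong. The transition forces $c$ above $3/2$.

**Theorem 4.2.** *For infinitely many $k$, there is a $t>0$ such that $c>3/2$ at the mean $t\theta$ in this design.*

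## 5. Conclusions and future research

The upper end of the interval in (2) can be lowered for every $p$ and $q$, without any condition on the design. The possible gain is asymptotic to $1/\log((p+1)q)$. Equivalently, the expected degrees of freedom overstate the standardized risk by at most a logarithmic factor in the number of terms.

The constant $A$ has not been optimized, and we do not know $c^*(p,q)$ exactly for any fixed pair. In particular, we do not know whether $c^*(0,1)=3/2$, which would give the choice of Meyer and Woodroofe a finite sample justification. Theorem 4.2 shows that such a result could not extend to two components, although it does not quantify the excess. The proofs use normality throughout, and other error distributions remain to be studied.

## 6. APPENDIX

### 6.1. Proof of Lemma 2.1

(i) The residual $v$ lies in $C^\circ$ and is orthogonal to $\theta+\Delta$. Therefore
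$$\langle g,\Delta\rangle-\|\Delta\|^2=\langle v,\Delta\rangle=-\langle v,\theta\rangle\ge0 .$$
For a unit vector $a\in C$ we have $\|\Delta\|\ge\langle g-v,a\rangle\ge\langle g,a\rangle$. Hence $R\ge E\langle g,a\rangle_+^2=1/2$.

(ii) For arbitrary vectors $x$ and $u$, completing the square gives
$$2\langle g,x-\theta\rangle-\|x-\theta\|^2\le\|g-u\|^2-2\langle u,\theta\rangle+2\langle u,x\rangle. \tag{5}$$
The last term is nonpositive when $x\in C$ and $u\in C^\circ$. At $x=\theta+\Delta$ and $u=v$, it vanishes and (5) is an equality.

(iii) We have $M(t)=E\|g\|^2-E\,\mathrm{dist}^2(t\theta+g,C)$. This function is concave, and
$$M'(t)=-2E\langle\Pi_{C^\circ}(t\theta+g),\theta\rangle\ge0 .$$
Thus $tM'(t)=2G(C,t\theta)$, which gives the formula for $R(t)$. The map $\Pi_{C^\circ}$ is Lipschitz, and its derivative at $t\theta+g$ is almost surely $I-P_t$. Dominated convergence gives the formula for $M''$. ∎

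### 6.2. Proof of Lemma 2.2

Write $M=M(1)$ and $\rho=R/M$. We may assume $\rho<1/(2\ell)$. By Lemma 2.1, $R'(t)=-tM''(t)\ge0$. For $0\le t\le1$, concavity gives $M'(t)\ge(1-\rho)M$ and $M(t)\le(t+\rho)M$. Hence
$$2d(C,t\theta)=M(t)+R(t)\le(t+1/\ell)M. \tag{6}$$

For each subset $J$ of the generators, let $u_J$ be the normalized component of $\theta$ orthogonal to the span of $J$. Set $u_J=0$ if that component vanishes.

Fix $t$. A face of $C$ is generated by the generators that it contains. The range of $P_t$ therefore has a basis $\hat J$ consisting of generators, and $E|\hat J|=d(C,t\theta)$. Put $X=\langle g,u_{\hat J}\rangle$. Then
$$\tfrac12M'(t)=-E\langle(I-P_t)(t\theta+g),\theta\rangle\le E\big(\|(I-P_t)\theta\|\,|X|\big).$$
The Cauchy–Schwarz inequality and Lemma 2.1(iii) give
$$M'(t)^2\le-2M''(t)\,EX^2. \tag{7}$$

Let $\phi=1-1/\ell$. For each fixed $J$ we have $E\exp(\phi\langle g,u_J\rangle^2/2)\le\sqrt\ell$. By Jensen's inequality,
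$$E\big(\phi X^2/2-\ell|\hat J|\big)\le\log\Big(\sqrt\ell\sum_Je^{-\ell|J|}\Big)\le\tfrac12\log\ell+me^{-\ell}\le M(1+\log\ell),$$
where we used $M\ge1/2$. Together with (6), this shows that
$$\phi\,EX^2\le\ell M(t+\zeta),\qquad\zeta=(3+2\log\ell)/\ell .$$
Substituting in (7) and integrating, we obtain
$$R\ge\int_0^1-tM''(t)\,dt\ge\frac{M\phi(1-\rho)^2}{2\ell}\int_0^1\frac{t\,dt}{t+\zeta}.$$
The last integral equals $1-\zeta\log(1+1/\zeta)$, and the lemma follows. ∎

### 6.3. Proof of Lemma 2.3

The proof uses a Poisson version of Maurey's random sparsification (Pisier (1981); see Bellec (2017) for its use in least squares). The dependence created by selection is measured by mutual information, as in Russo and Zou (2020).

We also use the transportation inequality of Talagrand (1996). It states that any probability law $Q$ on a Euclidean space can be coupled with the standard normal law $\gamma$ so that the expected squared distance is at most $2\,\mathrm{KL}(Q\|\gamma)$.

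*Step 1. A weighted bound on the jumps.* Index each nonconstant step vector $1\{z_j>z\}$ by the total weight $\tau$ of the observations at which it vanishes, and call it $a_{j\tau}$. Let $T_j$ be the set of these indices. Then $\|a_{j\tau}-a_{j\tau'}\|^2=|\tau-\tau'|$, and differences over nonoverlapping intervals have disjoint supports. The projections $b_{j\tau}$ of the $a_{j\tau}$ onto $L^\perp$ generate $C$.

Write
$$\theta+\Delta=\sum_{j,\tau}\mu_{j\tau}b_{j\tau},\qquad\mu_{j\tau}\ge0 .$$
To fix the coefficients, use the first linearly independent set of generators, in a fixed enumeration, that admits such a representation. They are then measurable and have finite moments.

Put $\nu_{j\tau}=E\mu_{j\tau}$ and $\lambda_{j\tau}=-E\langle v,a_{j\tau}\rangle$. Note that $\langle v,a_{j\tau}\rangle=\langle v,b_{j\tau}\rangle\le0$. Since $Ev=-E\Delta$,
$$\sum_{j,\tau}\nu_{j\tau}\lambda_{j\tau}=-\langle Ev,\theta+E\Delta\rangle=G+\|E\Delta\|^2\le d. \tag{8}$$

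*Step 2. A deterministic partition of each order.* Add the same independent standard normal vector of $L$ to $g$ and to $\Delta$, obtaining $g^+$ and $\Delta^+$. Then $g^+$ is standard normal in $\mathbb R^n$, $v=g^+-\Delta^+$ and $E\|\Delta^+\|^2=r+R$.

Fix $j$ and omit it from the notation. For $\alpha\le\beta$ in $T_j$, let $\mathcal E(\alpha,\beta)$ be the expected squared norm of $\Delta^+$ restricted to the support of $a_\alpha-a_\beta$. Going from left to right, divide $T_j$ into maximal runs $I=T_j\cap[\alpha,\beta]$ such that
$$\mathcal E(\alpha,\beta)\le\frac1{100},\qquad\sum_{\alpha<\tau\le\beta}\nu_\tau\lambda_\tau\le\frac1q .$$
A single point always satisfies both conditions. For every run except the last, one of them fails when $\beta$ is replaced by the first point of the next run. Both quantities are additive over adjacent intervals. By (8) and $1/2\le R\le d$, the number $m_0$ of runs in all $q$ orders therefore satisfies
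$$m_0\le q\{1+100(r+R)+d\}\le303\,rqd. \tag{9}$$

Consider a run of length $l=\beta-\alpha>0$, and the unit vector $u=(a_\alpha-a_\beta)/\sqrt l$. Both $\langle v,a_\alpha\rangle$ and $\langle v,a_\beta\rangle$ are nonpositive, so $\langle v,u\rangle_+\le-\langle v,a_\beta\rangle/\sqrt l$. Hence
$$\frac{\lambda_\beta}{\sqrt l}\ge E\langle g^+,u\rangle_+-E|\langle\Delta^+,u\rangle|\ge\frac1{\sqrt{2\pi}}-\frac1{10}.$$
For $\tau\in I$ we also have $|\lambda_\tau-\lambda_\beta|=|\langle E\Delta^+,a_\tau-a_\beta\rangle|\le\sqrt l/10$. Thus $\lambda_\tau\ge\sqrt l/6$ throughout the run. The numbers $s_I=\sqrt l\sum_{\alpha<\tau\le\beta}\nu_\tau$ consequently satisfy
$$s_I\le6/q,\qquad\sum_Is_I\le6d, \tag{10}$$
where the sum extends over the runs of all the orders.

*Step 3. The subcone.* At level $i$, divide each $[\alpha,\beta]$ into $4^i$ equal intervals, closed on the left, with the last one also closed on the right. For $\tau\in I$, let $\tau(i)$ be the smallest point of $I$ in the same interval as $\tau$. For a run consisting of one point, set $\tau(i)=\tau$. Then $\alpha(i)=\alpha$ for all $i$, and $\tau(i)=\tau$ for all $\tau$ once $i$ is large.

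Let $C_1$ be generated by $\theta$ and the vectors $b_{j,\tau(k)}$. By (9), it has at most $1+4^km_0\le A4^krqd$ generators. We have
$$\theta+\Delta-Y\in C_1,\qquad\text{where }Y=\sum_{j,\tau}\mu_{j\tau}(b_{j\tau}-b_{j,\tau(k)}). \tag{11}$$
For fixed $j$, the vectors $\sum_{\tau\in I}\nu_\tau(a_\tau-a_{\tau(k)})$ have disjoint supports and norms at most $2^{-k}s_I$. Projection onto $L^\perp$ does not increase norms. By the Cauchy–Schwarz inequality over $j$ and (10),
$$\|EY\|^2\le q\,4^{-k}\sum_Is_I^2\le36\cdot4^{-k}d. \tag{12}$$

*Step 4. A sparse version of $Y$.* For $i\ge k$, let $\mathcal B_i$ be the collection of level $i+1$ intervals that contain a point of their run, taken over all runs of positive length. For $B\in\mathcal B_i$ define
$$f_B=\frac{2^i}{\sqrt l}\,(b_{\tau(i+1)}-b_{\tau(i)}),\qquad\xi_B=2^{-i}\sqrt l\sum_{\tau\in B\cap I,\ \tau>\alpha}\mu_\tau .$$
The first expression is the same for all $\tau\in B\cap I$. Telescoping gives $Y=\sum_B\xi_Bf_B$, where we keep only the finitely many levels that are needed. Moreover,
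$$\|f_B\|\le1,\qquad|\mathcal B_i|\le4^{i+1}m_0,\qquad\sum_{B\in\mathcal B_i}E\xi_B\le6\cdot2^{-i}d .$$

Given $g$, let the $\omega_B$ be independent Poisson variables with means $\xi_B$, and put $\tilde Y=\sum_B\omega_Bf_B$. Then
$$E(\tilde Y\mid g)=Y,\qquad E\|Y-\tilde Y\|^2\le12\cdot2^{-k}d. \tag{13}$$

Comparison with a geometric law shows that a nonnegative integer variable $X$ has Shannon entropy at most $aEX+2e^{-a}$ for every $a\ge\log2$. Use $a=\log(8^irq)$ for $B\in\mathcal B_i$. By subadditivity and (9), the entropy $\mathcal H$ of $\omega=(\omega_B)$ satisfies
$$\mathcal H\le\sum_{i\ge k}2^{-i}d\,\{6\log(8^irq)+2424\}\le A\eta d. \tag{14}$$

*Step 5. Decoupling.* Apply Talagrand's inequality to the conditional law of $g$ given each value of $\omega$. The average of the relative entropies is the mutual information of $g$ and $\omega$, which is at most $\mathcal H$. On an enlarged probability space we obtain a standard normal vector $g^*$ of $L^\perp$, independent of $\omega$, with
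$$E\|g-g^*\|^2\le2\mathcal H .$$

Let $V(x)=\Pi_{C_1^\circ}(\theta+x)$, which is a 1-Lipschitz map, and put $u=V(g^*)$. Write $R_1$ and $G_1$ for the values of $R$ and $G$ at $(C_1,\theta)$. Apply (5) with $x=\theta+\Delta$. Since $u\in C_1^\circ$, (11) gives
$$M(C,\theta)\le\big(\sqrt{R_1}+\sqrt{2\mathcal H}\big)^2+2G_1+2E\langle u,Y\rangle. \tag{15}$$

The vectors $u$ and $\tilde Y$ are independent, $\|Eu\|\le\sqrt{R_1}$, and $E\langle V(g),Y-\tilde Y\rangle=0$ by (13). Therefore
$$E\langle u,Y\rangle=\langle Eu,EY\rangle+E\langle V(g^*)-V(g),Y-\tilde Y\rangle\le\sqrt{R_1}\,\|EY\|+\big(2\mathcal H\,E\|Y-\tilde Y\|^2\big)^{1/2}.$$

Finally, $R_1\le M(C_1,\theta)\le M(C,\theta)\le2d$ and $2^{-k}\le\eta\le1$. Inserting (12)–(14) in (15) gives
$$M(C,\theta)\le R_1+2G_1+A\sqrt\eta\,d=M(C_1,\theta)+A\sqrt\eta\,d .\qquad∎$$

### 6.4. Proof of Theorem 4.1

In this proof and the next, $g$ is standard normal in $\mathbb R^n$ and $M(t)=M(K,t\theta)-r$. We use three standard facts.

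- A vector belongs to $K^\circ$ if and only if it is orthogonal to $L$ and its weighted sums over all the sets $\{z_j\le z\}$ are nonnegative.
- The isotonic regression of a standard normal vector on $N$ equally weighted points has expected squared norm $H_N=\sum_{i\le N}1/i$ (see Soloff, Guntuboyina and Pitman (2019)).
- The maximum absolute value of a standard Brownian bridge exceeds $s$ with probability at most $2e^{-2s^2}$.

Put $x=\log m$. Since $rq/2\le m\le rq$, we may assume that $m$ is large.

*Lower bound on $M$.* For an integer $1\le t\le m$, form $t$ disjoint families, each containing $\lfloor m/t\rfloor$ of the vectors $f_{jk}$. From each family choose the vector having the largest inner product with $g$. By (4), adding the chosen vectors to $t\theta$ gives a point of $K$. The maximum of $s$ independent standard normal variables has mean at least $\sqrt{2\log s}-A$. Lemma 2.1(ii), applied in $L^\perp$, gives
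$$M(t)/t\ge2\sqrt{2\log(m/t)}-A. \tag{16}$$

*Upper bound on $M$.* On each middle group, let $u_0$ be $g$ minus its group mean. On each of the two outer groups, let $u_0$ be the residual from the isotonic regression of $g$ in the common order. Let $Z$ be the largest absolute partial sum of $u_0$ within a middle group, over all such groups and all $q$ orders. Each of these $m$ partial sum processes is a Brownian bridge sampled on a grid and multiplied by $\sqrt N$. A union bound gives
$$E(4Z^2/N)\le2\log(2m)+2 .$$

The vector $u=u_0+(Z/N)(1_{B_0}-1_{B_{b+1}})$ belongs to $K^\circ$. It satisfies
$$E\|g-u\|^2\le b+4H_N+4EZ^2/N,\qquad-\langle u,\theta\rangle=2Z/\sqrt N .$$
Since $b\le r$ and $N\le2m$, Lemma 2.1(ii) gives, for all $t>0$,
$$M(t)\le Ax+2t\sqrt{2\log(2m)+2}. \tag{17}$$

*Conclusion.* By Lemma 2.1(iii),
$$\int_{t_0}^{t_1}\frac{R(t)}{M(t)}\,\frac{dt}t=\log\frac{M(t_0)/t_0}{M(t_1)/t_1}. \tag{18}$$
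Take $t_0=x^2$ and $t_1=\lfloor\exp(x^{3/4})\rfloor$. By (16) and (17), the right side is at most $\frac12x^{-1/4}+Ax^{-1/2}$, while $\log(t_1/t_0)=x^{3/4}-O(\log x)$. Hence some $t\in[t_0,t_1]$ satisfies
$$\frac{R(t)}{M(t)}\le\frac{1+Ax^{-1/4}}{2x}.$$
The theorem follows from (3). ∎

For the remark in Section 4.1, take $t_0=m^{2/3}$ and $t_1=\lceil m^{3/4}\rceil$ instead. The right side of (18) is then bounded, so $R(t)/M(t)\le A/x$ for some $t\in[t_0,t_1]$. At this $t$, concavity and (16) give $d\ge M(t)/2\ge t\ge(n/6)^{2/3}$ for large $m$.

### 6.5. Proof of Theorem 4.2

Let $U_n$ be the value of $M$ for the order cone in $\mathbb R^n$, with unit weights and mean $(i/n)_{i\le n}$. The risk in this problem lies between two positive multiples of $n^{1/3}$ (Chatterjee (2014), Theorem 2.2). By Lemma 2.1(i) and Theorem 2.4, the same is true of $U_n$. Thus
$$\gamma_0=\liminf_{n\to\infty}n^{-1/3}U_n\in(0,\infty).$$
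Let $k\to\infty$ along a sequence that attains this lower limit. Give each observation weight $N^{-2}$, so that each block has weight one. This choice only rescales the problem.

*The weak signal $t=1$.* Let $\bar g$ be the vector of block means of $g$. Let $\bar v$ be the residual from the isotonic regression of the $k$ block means of $\theta+g$. Both are regarded as vectors constant on blocks. The block means of $\theta$ are $i/k$ plus a constant, so
$$E\|\bar g-\bar v\|^2-2E\langle\bar v,\theta\rangle=U_k,\qquad E\|\bar g-\bar v\|^2\le U_k .$$

On the interior blocks put $u_0=g-\bar g$. On each end block, let $u_0$ be the residual of $g$ from the additive monotone fit within that block. Centered row and column effects are orthogonal, so the vector $f=g-\bar g-u_0$ satisfies $E\|f\|^2=4(H_N-1)$. It has zero block means and is supported on the end blocks. Since $Eu_0=-Ef$ and $0\le\theta\le1$, we have $|E\langle u_0,\theta\rangle|\le A\sqrt{H_N}$.

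Let $Z$ be the largest absolute weighted partial sum of $u_0$ within an interior block, in either order. The bound for Brownian bridges gives $EZ^2\le A\log k$. Let $\chi$ be the indicator of the first block minus that of the last. The partial sums of $\bar v$ interpolate linearly between nonnegative values, so
$$u=\bar v+u_0+Z\chi\in K^\circ .$$
The decomposition $g-u=(\bar g-\bar v-Z\chi)+f$ is orthogonal, $\|\chi\|^2=2$ and $|\langle\chi,\theta\rangle|\le1$. Lemma 2.1(ii) gives
$$M(1)\le U_k+A\sqrt{U_k\log k}+A\log k=(\gamma_0+o(1))k^{1/3}. \tag{19}$$

*The strong signal $T=2\sqrt N$.* For $j=1,2$, put
$$\Delta_j=\Pi_{S_j}(\sqrt Nz_j+g)-\sqrt Nz_j .$$
The predictor $z_j$ takes the values $i/(kN)$, $1\le i\le kN$, each with total weight $1/N$. After rescaling, this is the problem that defines $U_{kN}$. Hence $E\{2\langle g,\Delta_j\rangle-\|\Delta_j\|^2\}=U_{kN}$. Since $T\theta+\Delta_1+\Delta_2\in K$,
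$$M(T)+1\ge2U_{kN}-2E\langle\Delta_1,\Delta_2\rangle .$$

Within a block, $\Delta_1$ depends only on the row and $\Delta_2$ only on the column. Their inner product over the block is therefore the product of their block means.

Let $F_j$ be the largest absolute weighted cumulative sum of $g$ in the order of $z_j$. Doob's inequality gives $EF_j^2\le4k$. The cumulative sum diagram of the signal is convex and lies within $F_j$ of the diagram of the data. It therefore lies within $F_j$ of the greatest convex minorant of the latter, which is the diagram of the fit. Each block mean of $\Delta_j$ is thus at most $2F_j$ in absolute value, and
$$E\langle\Delta_1,\Delta_2\rangle\le4k\,E(F_1F_2)\le16k^2 .$$
As $(kN)^{1/3}=k^{7/3}$, we obtain
$$M(T)\ge(2\gamma_0-o(1))(kN)^{1/3}. \tag{20}$$

*Conclusion.* By (19) and (20),
$$\frac{M(T)}{T^{2/3}M(1)}\ge2^{1/3}-o(1).$$
For large $k$ in the chosen sequence, the function $t^{-2/3}M(t)$ therefore has a positive derivative at some $t\in(1,T)$. At that point $tM'(t)>\frac23M(t)$, that is, $R(t)<M(t)/3$. By (3), $d/R>2$ and $c>3/2$. ∎
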